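# The Price of Coupling: Optimal Sample Complexity of Worst-Case Subpopulation Guarantees in Survival Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) aims for a model that works on every subpopulation of probability at least $\alpha$, without naming the subpopulations. Survival models, however, are trained and judged with *coupled* losses, which compare data points with one another. We determine how many data points are needed to estimate the worst within-subpopulation value of such a loss to accuracy $\varepsilon$. Without coupling, the answer has order $1/(\alpha\varepsilon^2)$. We show that it is $\log(e/\alpha)/(\alpha\varepsilon^2)$ for the concordance of a risk score, as in Cox models, and $\log^2(e/\alpha)/(\alpha\varepsilon^2)$ for time-dependent concordance when predicted survival curves may cross. The last rate also holds for all bounded losses that couple a fixed number of points. Upper and lower bounds match up to constants for every $\alpha$ and every sample size, with no assumption on the input space or the data distribution. We also find the minimax rate for the $\chi^2$ relaxation of this problem, which carries an unavoidable factor $\sqrt{\log n}$. As a byproduct, we obtain the optimal sample complexity of estimating a graph's distance to having a large independent set.

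## 1 Introduction

A survival model is commonly judged by how well it orders people: of two patients, does it assign the higher risk to the one who dies first? A natural fairness requirement is that it do so inside every sizable subpopulation, including those nobody thought to list. For losses that depend on one data point at a time, DRO provides such guarantees (Hashimoto et al., 2018; Duchi and Namkoong, 2021).

Hu and Chen (2024) brought DRO to survival analysis and identified the obstacle: survival losses couple data points. Their sample splitting method compares each individual with a reference sample from the whole population. They prove that the resulting objective converges, assuming compact inputs, discrete time and a Lipschitz loss, and they leave open what the right target for a coupled loss is. Comparing with the whole population can hide a complete failure inside a minority (Section 2.3). We therefore study the direct target, in which all the points being compared come from the same subpopulation.

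A subpopulation contributes about $\alpha n$ of the $n$ data points. How much more does it cost to protect all subpopulations at once than to protect a single known one? Our main result answers this question up to constants.

| Loss | Data points needed for accuracy $\varepsilon$ |
|---|---|
| No coupling (known) | $1/(\alpha\varepsilon^2)$ |
| Concordance of a risk score | $\log(e/\alpha)/(\alpha\varepsilon^2)$ |
| Time-dependent concordance | $\log^2(e/\alpha)/(\alpha\varepsilon^2)$ |
| Arbitrary bounded losses coupling a fixed number $r\ge2$ of points | $\log^2(e/\alpha)/(\alpha\varepsilon^2)$ |

Each row is a worst case over the losses it describes. All four rates are attained by maximizing the loss over subpopulations of the sample, with no sample splitting. The main technical step is a contraction inequality for sparse vectors that loses no logarithm of the sample size (Theorem 4).

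**Related work on fair survival analysis.** Zhang and Weiss (2022) and Wang et al. (2026) compare concordance across groups specified in advance. Kim et al. (2026) reweight the risk sets of the Cox loss over latent subpopulations, and develop an algorithm that is also robust to outliers. For uncoupled losses our target is the conditional value at risk, whose $1/\sqrt{\alpha n}$ behavior is known (see Levy et al., 2020).

**Related work on optimizing over a sample.** Bender and Krauthgamer (2026), Bei and Wu (2026) and He (2026) showed that $n$ sampled vertices determine the maximum cut density of a graph to within $O(n^{-1/2})$. Bei and Wu also cover dense constraint satisfaction problems, and we use their comparison principle and their strategy of repeated halving. The first two papers rest on the usual contraction inequality. In our problem it gives an error of order $1/(\alpha\sqrt n)$ up to logarithms, which overstates the sample size by a factor of about $1/\alpha$.

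The closest results on the dependence on subset size concern independent sets of relative size $\rho$. Blais and Seth (2023) test this property with $\widetilde O(\rho^3/\varepsilon^2)$ vertices, nearly matching a lower bound of Feige et al. (2004). Seth (2025) distinguishes distance $\varepsilon$ from distance of order $\varepsilon/\log^4(1/\varepsilon)$ with $O(\rho^3\varepsilon^{-2}\log^5(1/\varepsilon))$ vertices, and raises the question of full tolerance. Corollary 3 removes the gap between the two distances and finds the optimal logarithmic factor.

**Sources of the techniques.** Sharing one convexity budget among all scales of a chaining argument goes back to Talagrand and to Guédon et al. (2008). Burstein et al. (2026) use relative entropy as that budget for restricted isometries, and our Lemmas 6 and 12 are of the same kind. Treating each coordinate at the scale where it first becomes visible is an idea of Haviv and Regev (2016). The additional ingredients here are Lemma 7 and its combination with Lemma 8, which remove every factor of $\log n$. Our hardest instance was suggested by the margin lower bounds of Grønlund et al. (2020).

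**Outline.** Section 2 sets up the problem. Section 3 states the main theorem, its consequences and the key inequality. Section 4 treats the $\chi^2$ relaxation, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Variables $\xi_i$ are independent uniform signs.

### 2.1 Survival Analysis Setup

A data point is $z=(x,y,\delta)$. Here $x$ is a raw input from any measurable space, $y\ge0$ is the observed time, and $\delta$ is 1 for an event and 0 for censoring. We observe $n$ independent points from an unknown distribution $P$, and denote their empirical distribution by $P_n$.

A *loss of order $r$* is a measurable function $\ell(z_1,\dots,z_r)\in[0,1]$. Its value on a population $Q$ is
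$$\Phi(Q)=\int\ell\,dQ^{\otimes r}.$$
Let $\mathcal C_r$ be the class of all losses of order $r$.

### 2.2 Examples of Coupled Losses

**Risk scores.** A proportional hazards model orders individuals by a score $f$. The discordant pairs behind Harrell's concordance index are counted by
$$\ell(z,z')=\delta\,\mathbf 1\{y<y'\}\,\mathbf 1\{f(x)<f(x')\}.$$
We call the class of these losses $\mathcal C_{\rm score}$.

**Survival curves.** Models such as DeepHit and SODEN predict curves $S(\cdot|x)$ that may cross. The discordant pairs behind the time-dependent concordance index (Antolini et al., 2005) are counted by
$$\ell(z,z')=\delta\,\mathbf 1\{y<y'\}\,\mathbf 1\{S(y|x)>S(y|x')\}.$$
We call this class $\mathcal C_{\rm td}$.

**Training losses.** After rescaling, the DeepHit loss belongs to $\mathcal C_2$ when the probabilities in its likelihood term are bounded below. The Cox loss on minibatches of size $r$ (Kvamme et al., 2019) belongs to $\mathcal C_r$ when the scores are bounded.

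### 2.3 Worst-Case Risks

A distribution $Q$ is a mixture component of $P$ with weight at least $\alpha$ exactly when $Q\le P/\alpha$. Our target is
$$R_\alpha(P)=\sup_{Q\le P/\alpha}\Phi(Q).$$
Throughout, we put
$$k=\alpha n,\qquad \lambda=\log(e/\alpha).$$
The plug-in estimator is $R_\alpha(P_n)$. It is the maximum of $\sum\ell(Z_{i_1},\dots,Z_{i_r})\,q_{i_1}\cdots q_{i_r}$ over probability vectors $q$ with all $q_i\le1/k$.

To see why this target is needed, let $X=Y$ be uniform on $[0,1]$ with no censoring. Let $f(x)=x$ for $x\le\alpha$ and $f(x)=-x$ otherwise. Each individual is discordant with a random reference point with probability at most $\alpha$, so every reweighting of these individual risks is at most $\alpha$. Yet on the subpopulation $\{X\le\alpha\}$ the concordance index is zero. The risk $R_\alpha(P)$ detects this and takes its largest possible value, $1/2$.

## 3 Guarantees for the Worst-Case Subpopulation Risk

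### 3.1 Minimax Rates

For a class $\mathcal C$ of losses, define
$$\mathfrak M(\mathcal C)=\sup_{\ell\in\mathcal C}\ \inf_{\widehat R}\ \sup_P\ \mathbb E\,|\widehat R-R_\alpha(P)|.$$
The infimum is over all estimators that know $\ell$ and see $n$ data points.

**Theorem 1.** *Let $\alpha\in(0,1]$ and $n\ge1$. Define*
$$\Gamma=\begin{cases}1&\text{for }\mathcal C_1,\\ \sqrt\lambda&\text{for }\mathcal C_{\rm score},\\ \lambda&\text{for }\mathcal C_{\rm td}\text{ and for }\mathcal C_r,\ r\ge2.\end{cases}$$
*For each of these classes, with $r$ denoting its order,*
$$c\min\Big\{1,\frac{\Gamma}{\sqrt{\alpha n}}\Big\}\le\mathfrak M(\mathcal C)\le Cr^2\min\Big\{1,\frac{\Gamma}{\sqrt{\alpha n}}\Big\}.$$
*The plug-in estimator attains the upper bound. For every loss in the class, every $P$ and every $u>0$, with probability at least $1-4e^{-u}$,*
$$|R_\alpha(P_n)-R_\alpha(P)|\le\frac{Cr^2\Gamma+2r\sqrt u}{\sqrt{\alpha n}}.\tag{1}$$

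We prove the upper bounds in Appendix C and the lower bounds in Appendix D. The theorem shows that time-dependent concordance is as hard as an arbitrary bounded pairwise loss. It also shows that the proportional hazards assumption saves a factor of order $\log(e/\alpha)$ in sample size, and no more.

### 3.2 Consequences

**Corollary 2 (Training).** *Let $\{\ell_\theta\}$ be a family of losses of order $r$. Suppose each is within $\zeta$, in supremum norm, of one of $K$ fixed losses of order $r$. With probability at least $1-4e^{-u}$, simultaneously for all $\theta$,*
$$|R_\alpha(P_n;\theta)-R_\alpha(P;\theta)|\le\varepsilon_n:=\frac{Cr^2\lambda+2r\sqrt{u+\log K}}{\sqrt{\alpha n}}+2\zeta.$$
*On this event, a minimizer of $R_\alpha(P_n;\theta)$ has loss at most $\inf_\theta R_\alpha(P;\theta)+2\varepsilon_n$ within every subpopulation of probability at least $\alpha$.*

*Proof.* Apply (1) to the $K$ fixed losses and take a union bound. Changing a loss by $\zeta$ changes either risk by at most $\zeta$. ∎

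The second consequence concerns graphs. For a graph $G$ on $N$ vertices with $\rho N$ an integer, let $d_\rho(G)$ be the smallest number of edges spanned by $\rho N$ vertices, divided by $N^2$. This is the distance from $G$ to having an independent set of size $\rho N$.

**Corollary 3 (Independent sets).** *Let $\rho\in(0,1]$ and $0<\varepsilon\le c\rho^2$. To estimate $d_\rho(G)$ within $\varepsilon$, with probability $0.9$, from the subgraph induced by uniformly sampled vertices,*
$$\Theta\big(\rho^3\varepsilon^{-2}\log^2(e/\rho)\big)$$
*vertices are sufficient and, for large $N$, necessary.*

The proof is in Appendix E.

### 3.3 A Contraction Inequality for Sparse Vectors

Let $\pi$ be a probability distribution on a finite set $\Omega$, and write $\langle a,b\rangle=\mathbb E_\pi[ab]$. A *density* is a function $w\ge0$ with $\mathbb E_\pi w=1$. Fix functions $\phi_1,\dots,\phi_n:\Omega\to[-1,1]$. We say that $w$ *generates* the vector $t=(\langle w,\phi_i\rangle)_{i\in[n]}$.

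**Theorem 4.** *Let $m,L\ge1$ and $n\le me^L$. Let $T$ be a set of vectors, each generated by a density bounded by $e^L$ and each having at most $m$ positive coordinates. Then*
$$\mathbb E\sup_{t\in T}\sum_{i=1}^n\xi_i[t_i]_+\le CL\sqrt m.$$

The usual contraction inequality discards the positive part and gives $C\sqrt{Ln}$. To keep the sparsity, we describe $t$ with increasing precision and select a coordinate once the description suggests that it is positive. At most $2m$ coordinates are ever selected. A coordinate that is selected late has a small value, which offsets the information that a longer description carries about its random sign. Appendix B gives the proof.

## 4 The $\chi^2$ Relaxation

Hashimoto et al. (2018) and Hu and Chen (2024) replace the set of subpopulations by a $\chi^2$ ball. For a coupled loss, the corresponding risk is
$$R^\chi_\kappa(P)=\sup\big\{\Phi(Q):\ Q\ll P,\ \mathbb E_P(dQ/dP)^2\le\kappa^2\big\}.$$
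It bounds $R_\alpha(P)$ from above when $\kappa\ge\alpha^{-1/2}$. Define $\mathfrak M^\chi$ as we defined $\mathfrak M$, with this risk as the target.

**Theorem 5.** *For $\kappa\ge2$, $r\ge2$ and $n\ge1$, let*
$$\psi=\min\Big\{1,\ \kappa\sqrt{\frac{\log\kappa\,\log(en)}{n}}\Big\}.$$
*Then $c\psi\le\mathfrak M^\chi(\mathcal C_r)\le Cr^{3/2}\psi$, and $R^\chi_\kappa(P_n)$ attains the upper bound.*

The proof is in Appendices C and D. Even for fixed $\kappa$, no $O(n^{-1/2})$ guarantee holds uniformly over bounded pairwise losses. For fixed $\alpha$, Theorem 1 gives one. Thus the relaxation is both more conservative and harder to estimate than the risk it replaces.

## 5 Discussion

Coupling raises the sample complexity of worst-case subpopulation guarantees by a factor of at most $\log^2(e/\alpha)$, and a standard survival metric incurs all of it. Some questions remain.

**Computation.** Our results are statistical. Computing $R_\alpha(P_n)$ for a general pairwise loss contains the densest subgraph problem with a size constraint, and is NP-hard.

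**Losses of growing order.** We do not claim that the dependence on $r$ is sharp. The theorems cover the minibatch Cox loss, but not the partial likelihood with full risk sets.

**Which subpopulations count.** As in Hu and Chen (2024), membership in a subpopulation may depend on the outcome, so $R_\alpha$ can be pessimistic. Our lower bounds also apply when membership depends on $x$ alone, because in all our hard instances $x$ determines the outcome. For that smaller target, $R_\alpha(P_n)$ provides only an upper confidence bound.

## Appendix A. Published Results Used

Besides Hoeffding's lemma, Dudley's entropy bound and Brouwer's fixed point theorem, we use the following.

**(F1) Duality** (Rockafellar and Uryasev, 2000; Duchi and Namkoong, 2021). For $g$ with values in $[0,1]$,
$$\sup_{Q\le P/\alpha}\mathbb E_Qg=\min_{\eta\in[0,1]}\big\{\eta+\alpha^{-1}\mathbb E_P[g-\eta]_+\big\},$$
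and some minimizer satisfies $P(g>\eta)\le\alpha$. For $\kappa\ge2$,
$$\sup_{\mathbb E_P(dQ/dP)^2\le\kappa^2}\mathbb E_Qg=\min_{\eta\in[-1,1]}\big\{\eta+\kappa\,(\mathbb E_P[g-\eta]_+^2)^{1/2}\big\}.$$

**(F2) Contraction** (Maurer, 2016). Let $T$ be finite, and let $f_i:T\to\mathbb R$ and $v_i:T\to\ell_2$ satisfy $|f_i(t)-f_i(t')|\le\|v_i(t)-v_i(t')\|$. Then
$$\mathbb E\max_t\sum_i\xi_if_i(t)\le\sqrt2\,\mathbb E\max_t\sum_{i,j}\xi_{ij}v_{ij}(t).$$

**(F3) Majorizing measures** (Talagrand, 2014). Let $T\subset\mathbb R^n$ be finite and $G$ standard Gaussian. There are sets $T_s\subset T$ with $|T_s|\le2^{2^s}$ such that, for all $t\in T$,
$$\sum_{s\ge0}2^{s/2}\operatorname{dist}(t,T_s)\le C\,\mathbb E\max_{t'\in T}G\cdot t'.$$

**(F4) Dual Sudakov inequality** (Ledoux and Talagrand, 1991). For any norm $\|\cdot\|_*$ on a Euclidean space, the Euclidean unit ball can be covered by $\exp(C(\mathbb E\|G\|_*/a)^2)$ balls of $\|\cdot\|_*$-radius $a$.

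**(F5) Convex distance inequality** (Talagrand, 1995). Suppose that for each $z$ there is a nonnegative vector $a$ with $\|a\|\le\tau$ such that $F(z)\le F(z')+\sum_ia_i\mathbf 1\{z_i\ne z_i'\}$ for all $z'$. Then, under any product measure, $\mathbb P(|F-\operatorname{med}F|>2\tau\sqrt u)\le4e^{-u}$.

**(F6) Approximations** (Matoušek et al., 1993). Suppose that a set system on a finite set has at most $Cj^2$ traces on any $j$ points. Then for every distribution on that set, some multiset of at most $C\varepsilon^{-3/2}$ points reproduces the probability of every set within $\varepsilon$. The published size is $\varepsilon^{-4/3}$ up to logarithms, and weights are handled by replicating points.

**(F7) Gibbs variational inequality.** Let $H(w)=\mathbb E_\pi[w\log w]$. For every density $w$ and function $U$, we have $\langle w,U\rangle\le H(w)+\log\mathbb E_\pi e^U$.

## Appendix B. Proof of Theorem 4

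We may assume that $T$ is finite, by keeping a near-maximizer for each sign pattern. Fix a generating density $w$ for each $t\in T$. The bound $w\le e^L$ implies $H(w)\le L$ and $\mathbb E_\pi w^2\le e^L$.

A *labeling of cost $b$* assigns to each $t\in T$, at each level $s=0,1,\dots$, one of at most $\exp(b2^s)$ labels. We write $\|v\|_E$ for the Euclidean norm of $v$ restricted to the coordinates in $E$. We use three lemmas, which are proved in the subsections that follow.

**Lemma 6 (Precision outside a small set).** *Suppose only that $H(w)\le L$ for all $t\in T$, where $L\ge1$. Let $\beta\in(0,1)$, and let $\mu_0,\mu_1,\dots$ be probability distributions on $[n]$. There is a labeling of cost $C\log(e/\beta)$, whose level-$s$ label determines a number $\tau_s>0$, such that:*

1. *$\sum_s2^s\tau_s^2\le CL$ for every $t$;*
2. *if $t$ and $t'$ have the same level-$s$ label, then $\mu_s\{i:|t_i-t_i'|>\tau_s\}\le\beta$.*

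**Lemma 7 (Precision inside a small set).** *Under the assumptions of Theorem 4, there are $\beta\in[e^{-CL},1)$, distributions $\mu_s$ on $[n]$, and a labeling of cost $C$, whose level-$s$ label determines a number $e_s>0$, such that:*

1. *$\sum_s2^{s/2}e_s\le\sqrt m$ for every $t$;*
2. *if $t$ and $t'$ have the same level-$s$ label and $\mu_s(E)\le\beta$, then $\|t-t'\|_E\le e_s$.*

**Lemma 8 (Sums over selected coordinates).** *Let $T$ be a finite set with a labeling of cost $b\ge1$, and let each $t\in T$ have a density $w$ with $H(w)\le L$. Let $I$ be a finite index set. Suppose that, for $s=0,\dots,\bar s$, the labels of levels $0,\dots,s$ determine a set $S_s\subset I$ and functions $\varphi_j:\Omega\to\mathbb R$ for $j\in S_s$. Put $v_j=\langle w,\varphi_j\rangle$. Suppose that for every $t$ the sets $S_s$ are disjoint and*
$$\sum_s\sum_{j\in S_s}\|\varphi_j\|_\infty^2\le V,\qquad\sum_s2^{s/2}\|v\|_{S_s}\le W.$$
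*Then*
$$\mathbb E\max_t\sum_s\sum_{j\in S_s}\xi_jv_j\le\sqrt{2LV}+C\sqrt b\,W.$$

**Combining the labelings.** Take $\beta$ and $\mu_s$ from Lemma 7, apply Lemma 6 with them, and pair the two labels at each level. The resulting labeling has cost $CL$. Increase $\tau_s^2$ by $2^{-s/2}e_s/\sqrt m$. By Lemma 7(1), we then have
$$\sum_s2^s\tau_s^2\le CL,\qquad\sum_s\frac{e_s^2}{\tau_s^2}\le\sqrt m\sum_s2^{s/2}e_s\le m.\tag{2}$$
Choose a representative in $T$ for each label, and let $t^{(s)}$ represent the level-$s$ label of $t$. Define
$$d_s(i)=\big[\,|t_i-t_i^{(s)}|-\tau_s\big]_+.$$
The support of $d_s$ has $\mu_s$-measure at most $\beta$ by Lemma 6(2). Hence $\|d_s\|\le e_s$ by Lemma 7(2).

**Selecting coordinates.** Fix $\bar s\ge1$ with $2^{\bar s}\ge m$. For $s<\bar s$, let $S_s$ consist of the coordinates not yet selected that satisfy $t_i^{(s)}>2\tau_s$. At level $\bar s$, add the set $\{i:t_i>0\}$ to the label, and let $S_{\bar s}$ consist of its members not yet selected. Since $n\le me^L$, there are at most $e^{2mL}$ such sets, so the cost is still $CL$.

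Let $A(t)$ be the set of selected coordinates. It contains all positive coordinates of $t$. If $i\in S_s$ and $t_i\le0$, then $d_s(i)>\tau_s$, so level $s$ selects at most $e_s^2/\tau_s^2$ such coordinates. By (2), $|A(t)|\le2m$.

Set $\tau_{-1}=1$, $d_{-1}=0$ and $e_{-1}=0$. A coordinate $i\in S_s$ was not selected at level $s-1$, so
$$-d_s(i)\le t_i\le3\tau_{s-1}+d_{s-1}(i).$$
Therefore $\|t\|_{S_s}\le3\tau_{s-1}\sqrt{|S_s|}+e_{s-1}+e_s$. The Cauchy–Schwarz inequality, (2) and Lemma 7(1) give
$$\sum_s2^{s/2}\|t\|_{S_s}\le C\sqrt{Lm}.$$

**Conclusion.** We have $[t_i]_+=[t_i\mathbf 1\{i\in A(t)\}]_+$. Apply (F2), and then Lemma 8 with $\varphi_i=\phi_i$, $V=2m$, $W=C\sqrt{Lm}$ and $b=CL$:
$$\mathbb E\max_t\sum_i\xi_i[t_i]_+\le\sqrt2\,\mathbb E\max_t\sum_{i\in A(t)}\xi_it_i\le CL\sqrt m.\qquad∎$$

### B.1 Proof of Lemma 6

Fix $t$ and its density $w$. We run a randomized multiplicative weights procedure on a density $v$, starting from $v=1$. Level $s$ has $2^s$ rounds. It inherits $v$ from the previous level and resets a step size $a$ to 2. In each round, let
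$$B=\{i:|t_i-\langle v,\phi_i\rangle|>a\}.$$

- If $\mu_s(B)\le\beta/4$, record "pass" and halve $a$.
- Otherwise, draw $i$ from $\mu_s$ conditioned on $B$, and let $\sigma$ be the sign of $t_i-\langle v,\phi_i\rangle$. Record $(i,\sigma)$, and replace $v$ by the density proportional to $ve^{\sigma a\phi_i}$.

By Hoeffding's lemma, an update decreases $\mathbb E_\pi[w\log(w/v)]$ by
$$\sigma at_i-\log\langle v,e^{\sigma a\phi_i}\rangle\ge a\,|t_i-\langle v,\phi_i\rangle|-a^2/2\ge a^2/2.$$
The total decrease over all levels is at most $H(w)\le L$.

The first round of each level is a pass. If level $s$ has $h$ passes, the last one occurs at step size $a_s=2^{2-h}$, and every update in that level has step size at least $a_s/2$. If $h\le2^{s-1}$, then $2^sa_s^2$ is at most 16 times the decrease during the level. Otherwise $2^sa_s^2\le16\cdot2^{s-2^s}$. Hence $\sum_s2^sa_s^2\le CL$ on every run.

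Let $\bar a_s$ be the smallest of the numbers $2^{2-j}$, $0\le j\le s$, with $\bar a_s^2\ge2\,\mathbb Ea_s^2$. Then $\bar a_s^2\le8\,\mathbb Ea_s^2+16\cdot4^{-s}$, so $\sum_s2^s\bar a_s^2\le CL$. By Markov's inequality, $\mathbb P(a_s\le\bar a_s)\ge1/2$.

The record through level $s$ has fewer than $2^{s+1}$ symbols. It determines $v$ and $a$ in every round, without knowledge of $t$. Let $\mathcal G(t)$ be the set of these records that have positive probability for $t$ and satisfy $a_s\le\bar a_s$.

Define a reference distribution on records with independent symbols. At level $j$, it gives probability $1/3$ to "pass" and $\mu_j(i)/3$ to $(i,\sigma)$. In the procedure, the conditional probability of each symbol is at most $12/\beta$ times its reference probability. Thus $\mathcal G(t)$ has reference probability at least $\frac12(\beta/12)^{2^{s+1}}$.

Among the vectors with a given value of $\bar a_s$, choose a maximal family whose sets $\mathcal G$ are pairwise disjoint. It has at most $2(12/\beta)^{2^{s+1}}$ members. Label $t$ by $\bar a_s$ and by a member $t^\circ$ of the family with $\mathcal G(t)\cap\mathcal G(t^\circ)\ne\emptyset$. This labeling has cost $C\log(e/\beta)$.

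At the last pass of a shared record, $t$ and $t^\circ$ are each within $\bar a_s$ of the same vector, outside sets of $\mu_s$-measure at most $\beta/4$. Two vectors with the same label therefore differ by at most $4\bar a_s$ outside a set of measure at most $\beta$. Take $\tau_s=4\bar a_s$. ∎

### B.2 Proof of Lemma 7

Let $\mathsf X:L^2(\pi)\to\mathbb R^n$ be the linear map $w\mapsto(\langle w,\phi_i\rangle)_i$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, satisfy $\sum_j\sigma_j^2\le n$. Put
$$B=\sqrt{ne^L}\le e^L\sqrt m.$$
Let $\Pi_s$ be the projection onto the first $\min\{2^s,n\}$ vectors of an orthonormal basis of left singular vectors.

Let $w^{(j)}$ be the component of $w$ along the right singular vectors with indices in $(2^j,2^{j+1}]$. Then $\|t-\Pi_st\|\le\sum_{j\ge s}\sigma_{2^j}\|w^{(j)}\|$. Since $\sum_j2^j\sigma_{2^j}^2\le2n$, the Cauchy–Schwarz inequality gives
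$$\sum_s2^{s/2}\|t-\Pi_st\|\le\frac1{1-2^{-1/2}}\sum_j2^{j/2}\sigma_{2^j}\|w^{(j)}\|\le5B.\tag{3}$$
Also $\mathbb E\max_tG\cdot t\le e^{L/2}\,\mathbb E\|\mathsf X^*G\|\le B$. By (F3), each $t$ has approximations $p_s\in T_s$ with
$$\sum_s2^{s/2}\|t-p_s\|\le CB.\tag{4}$$

Fix an integer $J\ge1$, to be chosen below. Let $\rho_s$ be the smallest of the numbers $8B2^{-j}$, $0\le j\le s$, that is at least
$$\|t-p_s\|+2^{J/2}\|t-\Pi_{s+J}t\|.$$
This sum is at most $2\sqrt n+5B\le7B$, so $\rho_s$ exists. By (3) and (4), $\sum_s2^{s/2}\rho_s\le CB$, with $C$ independent of $J$.

Write $\Pi=\Pi_{s+J}$, let $D\le2^{s+J}$ be its rank, and set $\mu_s(i)=\Pi_{ii}/D$. Vectors in the range of $\Pi$ vanish wherever $\mu_s$ does. On that range, define the norm
$$\|v\|_*=\Big(\sum_{i:\mu_s(i)>0}v_i^4/\mu_s(i)\Big)^{1/4}.$$
The Cauchy–Schwarz inequality gives $\|v\|_E\le\mu_s(E)^{1/4}\|v\|_*$. Moreover,
$$\mathbb E\|\Pi G\|_*^4=3\sum_{i:\mu_s(i)>0}\Pi_{ii}^2/\mu_s(i)=3D^2.$$
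By (F4), the Euclidean unit ball of the range can be partitioned into $\exp(C2^s)$ cells of $\|\cdot\|_*$-diameter at most $2^{J/2}$.

Label $t$ by $p_s$, by $\rho_s$, and by the cell containing $\Pi(t-p_s)/\rho_s$. This labeling has cost $C$. Set $\beta=2^{-4J}$. If $t$ and $t'$ have the same label and $\mu_s(E)\le\beta$, then
$$\|t-t'\|_E\le\beta^{1/4}\|\Pi(t-t')\|_*+\|t-\Pi t\|+\|t'-\Pi t'\|\le3\cdot2^{-J/2}\rho_s=:e_s.$$
Finally, $\sum_s2^{s/2}e_s\le C2^{-J/2}e^L\sqrt m$. This is at most $\sqrt m$ for a suitable $J\le CL$. ∎

### B.3 Proof of Lemma 8

Let $t$ be the maximizer, with ties broken by a fixed rule, so that $t$ is a function of the signs. Let $c_s$ be the list of its labels through level $s$. It takes at most $\exp(b2^{s+1})$ values.

Reveal $c_0$, then the signs indexed by $S_0$ one at a time in a fixed order, then $c_1$, then the signs indexed by $S_1$, and so on. For a selected index $j$, let $\bar\xi_j$ be the conditional mean of $\xi_j$ just before it is revealed. Summing over selected indices,
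$$\sum_j\xi_jv_j=\langle w,U\rangle+\sum_j\bar\xi_jv_j,\qquad U=\sum_j(\xi_j-\bar\xi_j)\varphi_j.$$

**The first term.** For fixed $\omega\in\Omega$, the sum $U(\omega)$ is the final value of a martingale. Each increment lies in a predictable interval of length at most $2\|\varphi_j\|_\infty$. Hoeffding's lemma gives $\mathbb Ee^{hU(\omega)}\le e^{h^2V/2}$ for $h>0$. By (F7) and Jensen's inequality, $\mathbb E\langle w,U\rangle\le L/h+hV/2$. Optimizing over $h$ gives $\sqrt{2LV}$.

**The second term.** Let $Z_s=\sum_{j\in S_s}\bar\xi_j^2$. Condition on an event $\{c_s=\mathsf c\}$ of positive probability. This fixes the ordered list of indices in $S_0\cup\dots\cup S_s$. Let $a_j$ be the mean of $\xi_j$ given this event and the earlier signs in the list. For $j\in S_s$ we have $a_j=\bar\xi_j$.

The product $\Lambda=\prod_j(1+a_j\xi_j)$ is the ratio of the conditional to the unconditional probability of the observed sign string. Hence $\Lambda\le1/\mathbb P(c_s=\mathsf c)$. Given the earlier signs, $(1+a_j\xi_j)^{-1/2}$ has mean
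$$\tfrac12\big(\sqrt{1+a_j}+\sqrt{1-a_j}\big)\le\sqrt{1-a_j^2/4}\le e^{-a_j^2/8}.$$
It follows that $\mathbb E[\Lambda^{-1/2}e^{Z_s/8}\mid c_s=\mathsf c]\le1$. Summing over $\mathsf c$,
$$\mathbb Ee^{Z_s/8}\le\sum_{\mathsf c}\sqrt{\mathbb P(c_s=\mathsf c)}\le e^{b2^s}.$$
Thus $\mathbb P(Z_s>8(1+u)b2^s)\le e^{-u2^s}$ for $u>0$. A union bound over $s$ gives $\mathbb E\max_s\sqrt{2^{-s}Z_s}\le C\sqrt b$. The lemma follows because
$$\sum_j\bar\xi_jv_j\le\sum_s\sqrt{Z_s}\,\|v\|_{S_s}\le W\max_s\sqrt{2^{-s}Z_s}.\qquad∎$$

## Appendix C. Proofs of the Upper Bounds

Averaging $\ell$ over permutations of its arguments does not change $\Phi$, so in this appendix we take $\ell$ to be symmetric. We identify a probability vector on a list of points with the distribution it defines. We state four lemmas, deduce the upper bounds, and then prove the lemmas.

**Lemma 9 (Comparison; after Bei and Wu, 2026).** *Let $K_0,K_1$ be nonempty compact convex sets of probability vectors on points $z_1,\dots,z_N$. There is a mixture $\nu$ of distributions $q^{\otimes(r-1)}$, with $q\in\operatorname{conv}(K_0\cup K_1)$, such that $g_j=\int\ell(z_j,\cdot)\,d\nu$ satisfies*
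$$\max_{K_1}\Phi-\max_{K_0}\Phi\le r\Big(\max_{q\in K_1}q\cdot g-\max_{q\in K_0}q\cdot g\Big).$$

**Lemma 10 (Consistency).** *Let $R$ be $R_\alpha$ or $R^\chi_\kappa$. On a finite space, $R$ is continuous in $P$. On any space, $\mathbb E|R(P_n)-R(P)|\to0$.*

**Lemma 11 (Risk scores).** *Let $\ell$ be the symmetrization of a loss in $\mathcal C_{\rm score}$, and fix $2n$ points. Consider the vectors $g_j=\int\ell(z_j,\cdot)\,d\nu$, where $\nu$ is a probability vector on these points with entries at most $1/k$. For $\varepsilon\in(0,1]$, their covering number at radius $\varepsilon$ in supremum norm is at most $\exp(C\lambda\varepsilon^{-7/4})$.*

**Lemma 12 (Squares).** *In the setting of Section 3.3, let $T$ be a set of vectors generated by densities with $H(w)\le L$, where $L\ge1$. Then, with $0/0=0$,*
$$\mathbb E\sup_{t\in T}\frac{|\sum_i\xi_i[t_i]_+^2|}{\|[t]_+\|}\le C\sqrt{L\log(en)}.$$

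**Halving the sample.** Draw $2n$ points and condition on them. For each $i\in[n]$, keep point $i$ if $\xi_i=1$ and point $n+i$ otherwise. Put $\xi_{n+i}=-\xi_i$. Unconditionally, the kept points are an independent sample from $P$, and we use them as $P_n$. For any vector $f$,
$$(P_n-P_{2n})f=\frac1{2n}\sum_{j=1}^{2n}\xi_jf_j.\tag{5}$$

For $g$ as in Lemma 9 and $\eta\in[-1,1]$, the vector $(g-\eta)/2$ has the form required in Section 3.3. Take $\pi$ uniform on $[2n]^{r-1}\times\{\pm1\}$, and set
$$\phi_j(\omega,\sigma)=\tfrac12\big(\ell(z_j,z_\omega)-\sigma\big),\qquad w(\omega,\sigma)=(2n)^{r-1}\nu(\omega)(1+\eta\sigma).\tag{6}$$
Here $z_\omega$ is the tuple of points indexed by $\omega$. Neither $\pi$ nor $\phi_j$ depends on the signs $\xi$.

**Upper bound in Theorem 1.** We may assume $k\ge1$. Apply Lemma 9 with $K_1$ and $K_0$ the feasible sets for $R_\alpha(P_n)$ and $R_\alpha(P_{2n})$. Choose $\eta$ to be optimal in (F1) for $P_{2n}$, and use the same $\eta$ as a feasible value for $P_n$. By (5),
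$$R_\alpha(P_n)-R_\alpha(P_{2n})\le\frac r{2k}\sup_{g,\eta}\sum_{j=1}^{2n}\xi_j[g_j-\eta]_+.\tag{7}$$
The supremum is over all $g$ arising from mixtures of $q^{\otimes(r-1)}$ with $q_j\le1/k$, and all $\eta\in[0,1]$ such that at most $2k$ coordinates of $g$ exceed $\eta$. This family does not depend on the signs. We split the sum into $j\le n$ and $j>n$, and claim that each part has expected supremum at most $Cr\Gamma\sqrt k$.

For a general loss, the density in (6) is at most $2(2/\alpha)^{r-1}\le e^{r\lambda}$. The claim follows from Theorem 4 with $m=2k$ and $L=r\lambda$.

For $\mathcal C_1$ and $\mathcal C_{\rm score}$, the vectors $[g-\eta]_+$ have covering number at most $\exp(C\Gamma^2\varepsilon^{-7/4})$ in supremum norm. This holds for $\mathcal C_1$ because $g$ is fixed, and for $\mathcal C_{\rm score}$ by Lemma 11. Two such vectors differ in at most $4k$ coordinates, so their Euclidean distance is at most $2\sqrt k$ times their supremum distance. Dudley's bound gives $C\Gamma\sqrt k\int_0^1\varepsilon^{-7/8}d\varepsilon$, which proves the claim.

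Take expectations in (7), sum over the sample sizes $n,2n,4n,\dots$, and use Lemma 10. This gives
$$\mathbb ER_\alpha(P_n)\le R_\alpha(P)+Cr^2\Gamma/\sqrt k.$$

For the opposite inequality, fix $Q\le P/\alpha$. Mark each $Z_i$ independently with probability $\alpha\frac{dQ}{dP}(Z_i)$. The number $N$ of marked points is $\operatorname{Binomial}(n,\alpha)$, and given $N$ they are independent draws from $Q$. Give each of them weight $1/\max\{N,k\}$, and spread any remaining weight evenly over the other points. These weights are feasible. Counting only tuples of distinct marked points,
$$\mathbb E[R_\alpha(P_n)\mid N]\ge\Phi(Q)\Big(\frac{[N-r]_+}{\max\{N,k\}}\Big)^r\ge\Phi(Q)-\frac{r([k-N]_++r)}{k}.$$
Since $\mathbb E[k-N]_+\le\sqrt k$, we get $\mathbb ER_\alpha(P_n)\ge R_\alpha(P)-2r^2/\sqrt k$.

Finally, let $q$ be optimal for a given sample. Replacing the points in a set $E$ lowers the optimum by at most $r\sum_{i\in E}q_i$, and $\|q\|^2\le1/k$. Thus (F5) applies with $\tau=r/\sqrt k$. It also shows that the mean and median differ by at most $Cr/\sqrt k$. This proves (1), and integrating over $u$ gives the bound in expectation. ∎

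**Upper bound in Theorem 5.** Every $q$ in the convex hull of the feasible sets for $R^\chi_\kappa(P_n)$ and $R^\chi_\kappa(P_{2n})$ satisfies $2n\|q\|^2\le2\kappa^2$. Hence the density in (6) has
$$H(w)\le\log\mathbb E_\pi w^2\le r\log(2\kappa^2).$$
Apply Lemma 9 in both directions, followed by (F1) and (5). Let $f$ range over all vectors $[g-\eta]_+$ whose density satisfies this entropy bound. Then
$$|R^\chi_\kappa(P_n)-R^\chi_\kappa(P_{2n})|\le r\kappa\sup_f\Big|\sqrt{P_nf^2}-\sqrt{P_{2n}f^2}\Big|\le\frac{r\kappa}{\sqrt{2n}}\sup_f\frac{|\sum_j\xi_jf_j^2|}{\|f\|}.$$
Split the sum into its two halves, and bound $\|f\|$ below by the norm of the corresponding half. By Lemma 12, the expectation is at most $Cr^{3/2}\kappa\sqrt{\log\kappa\,\log(en)/n}$. Sum over $n,2n,4n,\dots$ and use Lemma 10. ∎

### C.1 Proof of Lemma 9

Let $q_1$ maximize $\Phi$ on $K_1$, and define
$$v(q)=\int_0^1\nabla\Phi((1-a)q+aq_1)\,da.$$
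By Brouwer's theorem, the map sending $q\in K_0$ to the projection of $q+v(q)$ onto $K_0$ has a fixed point $q_0$. This point maximizes $q\mapsto q\cdot v(q_0)$ on $K_0$. Moreover,
$$\max_{K_1}\Phi-\max_{K_0}\Phi\le\Phi(q_1)-\Phi(q_0)=(q_1-q_0)\cdot v(q_0).$$
By the symmetry of $\ell$, we have $v(q_0)=rg$ for $\nu=\int_0^1((1-a)q_0+aq_1)^{\otimes(r-1)}da$. ∎

### C.2 Proof of Lemma 10

On a finite space, both expressions in (F1) are continuous in $P$, uniformly in $g$. Lemma 9 then shows that $R$ is continuous.

In general, fix $\zeta>0$. Choose a loss $\ell'$ with $\|\ell-\ell'\|_{L^2(P^{\otimes r})}\le\zeta$ that depends on each argument only through a finite partition. Averaging a density over the cells of the partition preserves feasibility. Hence the risk of $\ell'$ depends only on the cell probabilities, and its plug-in estimator is consistent.

For any base distribution $P'$, the Cauchy–Schwarz inequality shows that the risks of $\ell$ and $\ell'$ differ by at most $\kappa^r\|\ell-\ell'\|_{L^2(P'^{\otimes r})}$. For $R_\alpha$, take $\kappa=\alpha^{-1/2}$ in this bound. Since $\mathbb E\|\ell-\ell'\|_{L^2(P_n^{\otimes r})}^2\le\zeta^2+r^2/n$, the lemma follows by letting $n\to\infty$ and then $\zeta\to0$. ∎

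### C.3 Proof of Lemma 11

Writing $f_i=f(x_i)$, we have
$$2g_j=\delta_j\,\nu\{i:y_i>y_j,\ f_i>f_j\}+\nu\{i:\delta_i=1,\ y_i<y_j,\ f_i<f_j\}.$$
Sort the points by time, breaking ties arbitrarily, and cut the list into consecutive blocks of $\lceil\varepsilon k\rceil$ points, the last possibly shorter. Do the same for the scores. Each list has at most $3/(\alpha\varepsilon)$ blocks.

Each strict inequality in the display defines a prefix or suffix of one list. Such a set consists of whole blocks and at most $\varepsilon k$ further points, and those points have $\nu$-mass at most $\varepsilon$.

Map each point to its time block, score block and event indicator. Up to an error of $2\varepsilon$, the vector $g$ is determined by the masses that the image of $\nu$ gives to quadrants, possibly intersected with $\{\delta=1\}$. These sets have $O(j^2)$ traces on $j$ points. By (F6), a multiset of $C\varepsilon^{-3/2}$ grid points reproduces their masses within $\varepsilon$.

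The logarithm of the number of such multisets is at most $C\varepsilon^{-3/2}\log(e/(\alpha\varepsilon))\le C\lambda\varepsilon^{-7/4}$. Rescaling $\varepsilon$ completes the proof. ∎

### C.4 Proof of Lemma 12

We may take $T$ finite. The ratio is at most 1 when $\|[t]_+\|\le1$, so we discard those vectors. For the others, let $\rho$ be the power of two with $\|[t]_+\|\le\rho<2\|[t]_+\|$. By the symmetry of the signs, it suffices to bound
$$\mathbb E\Big[\max_t\sum_i\xi_i[t_i]_+^2/\rho\Big]_+.$$

Apply Lemma 6 with uniform $\mu_s$ and $\beta=1/(2n)$, and add $\rho$ to each label. The cost is $C\log(en)$, and the representative $t^{(s)}$ of the label satisfies $\|t-t^{(s)}\|_\infty\le\tau_s$. Fix $\bar s$ with $2^{\bar s}\ge n$. Select coordinate $i$ at the first level $s\le\bar s$ at which $t_i^{(s)}>2\tau_s$, and let $a_i$ be the integer power of two with $a_i\le t_i^{(s)}<2a_i$. With $\tau_{-1}=1$, we have
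$$a_i/2\le t_i\le3a_i,\qquad t_i\le3\tau_{s-1}.$$
Unselected coordinates satisfy $t_i\le3\tau_{\bar s}$. Together they contribute at most $3\tau_{\bar s}\sqrt n\le C\sqrt L$.

For a selected coordinate, let $f_i(t)=t_i^2/\rho$, and let $v_i(t)$ be the vector whose only nonzero entry is $a_it_i/\rho$, in the position indexed by $(a_i,\rho)$. For an unselected coordinate, set both to zero. Adjoin to $T$ a dummy element that selects nothing, to account for the outer positive part.

If $v_i(t)$ and $v_i(t')$ use the same position, then $|f_i(t)-f_i(t')|\le6\|v_i(t)-v_i(t')\|$, since $t_i+t_i'\le6a_i$. Otherwise the two vectors are orthogonal, and the same bound follows from $0\le f_i\le3\|v_i\|$.

Apply (F2), and then Lemma 8 with indices $(i,a_i,\rho)$ and functions $a_i\phi_i/\rho$. We may take $V=4$, because $\sum_ia_i^2\le4\rho^2$. The Cauchy–Schwarz inequality and Lemma 6(1) allow $W=C\sqrt L$. The resulting bound is $C\sqrt{L\log(en)}$. ∎

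## Appendix D. Proofs of the Lower Bounds

We use Le Cam's argument. Suppose that the risk under every $P_A$ in a family exceeds the risk under $P_0$ by at least $\Delta$. Suppose also that a mixture of the $P_A^{\otimes n}$ has $\chi^2$-divergence at most 1 from $P_0^{\otimes n}$. Then their total variation distance is at most $1/2$. Hence every estimator errs by at least $\Delta/2$, with probability at least $1/4$, under one of these distributions.

Losses of order 2 can be viewed as losses of any higher order, so we only construct losses of order at most 2.

**Lemma 13 (Planting).** *Let $P_0$ have $DM$ disjoint cells of mass $p$, arranged in $D$ blocks of $M$ cells, and a separate filler atom of mass at least $3/8$. Let $A$ consist of one cell from each block, chosen independently and uniformly. Form $P_A$ by multiplying $P_0$ on these cells by $1+\gamma$ and taking the extra mass from the filler. Suppose that*
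$$M\ge\max\{16,D^4,\gamma\},\qquad DMp\le\tfrac18,\qquad n\gamma^2p\le\tfrac14\log M.$$
*Then the filler keeps mass at least $1/4$, and $\chi^2(\mathbb E_AP_A^{\otimes n}\,\|\,P_0^{\otimes n})\le1$.*

*Proof.* The filler loses mass $D\gamma p\le1/8$. For an independent copy $A'$, the overlap $|A\cap A'|$ is $\operatorname{Binomial}(D,1/M)$. Therefore
$$1+\chi^2\le\mathbb E\Big(1+\gamma^2p\,|A\cap A'|+\tfrac83(D\gamma p)^2\Big)^n\le(1+M^{-3/4})^D\exp\Big(\frac{\log M}{12M^{3/4}}\Big)\le2.\qquad∎$$

In the constructions below, the filler is censored at time 0, so it belongs to no comparable pair.

### D.1 The Rate $1/\sqrt k$

Let $P$ give mass $\alpha v$ to a point $a$ and the remaining mass to a point $b$, where $v\le1/4$. The loss $\mathbf 1\{z=a\}$ has $R_\alpha(P)=v$. If $a$ is an event at time 1, $b$ is censored at time 2, and the model orders them wrongly, then either concordance loss has $R_\alpha(P)=v(1-v)$.

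Compare $v=1/8$ with $v=(1+\gamma)/8$, where $\gamma=\min\{1,k^{-1/2}\}$. The $\chi^2$-divergence between the samples is at most $e^{k\gamma^2/7}-1\le1$, and $\Delta\ge\gamma/16$.

This proves the lower bound in Theorem 1 for $\mathcal C_1$. It also proves it for every class when $\alpha$ exceeds an absolute constant. In the next two subsections, we may therefore assume that $\alpha$ is sufficiently small.

### D.2 Risk Scores

Take $D=1$, $p=2\alpha/3$ and $M=\lfloor1/(8p)\rfloor$. Cell $j\in[M]$ has two equally likely points:

- $a_j$, an event at time $2j-1$ with score $-2j$;
- $b_j$, censored at time $2j$ with score $-2j+1$.

The filler has the remaining mass. The only discordant pairs are $(a_j,b_j)$, so $\Phi(Q)=\sum_jQ(a_j)Q(b_j)$.

Under $P_0$, a feasible $Q$ gives each cell mass at most $2/3$. Hence
$$R_\alpha(P_0)\le\tfrac14\big((\tfrac23)^2+(\tfrac13)^2\big)=\tfrac5{36}.$$
Under $P_A$ with $\gamma\le1/2$, put mass $h=\frac23(1+\gamma)$ on the planted cell and $1-h$ on another, each split evenly between its two points. This gives
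$$R_\alpha(P_A)\ge\tfrac14\big(h^2+(1-h)^2\big)\ge\tfrac5{36}+\tfrac\gamma9.$$
Lemma 13 applies with
$$\gamma=\min\Big\{\tfrac12,\sqrt{\tfrac{\log M}{4np}}\Big\}\asymp\min\big\{1,\sqrt{\lambda/k}\big\}.\qquad∎$$

### D.3 Time-Dependent Concordance

Put $s_0=1/(128\lambda)$, $D=\lceil1/s_0\rceil$, $M=\lfloor1/(1024\alpha)\rfloor$ and $N=DM$. For a parameter $s\in[s_0,64s_0]$ to be chosen, $P_0$ has three parts:

- early types $a\in[N]$, each of mass $p=\alpha s$, where type $a$ has an event at time $a$;
- late subjects of total mass $1/2$, with input $x$ uniform on $\{0,1\}^N$, censored at time $N+1$;
- the filler, which has mass at least $3/8$ because $Np\le1/8$.

At time $a\in[N]$, the model predicts survival probability $1-a/(N+1)$ for every early type and for the filler. For a late subject it predicts
$$S(a|x)=1-\frac{a+x_a-1/2}{N+1}.$$
These values lie in $(0,1)$ and are nonincreasing in $a$, so they extend to survival curves. A pair is discordant exactly when it consists of an early type $a$ and a late subject with $x_a=1$. Thus
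$$\Phi(Q)=\sum_aQ(a)\int_{\rm late}x_a\,dQ.$$

For any $s>0$, let $F(s)$ be the maximum of this expression over distributions $Q$ such that $Q(a)\le s$ for all $a$, and the late part of $Q$ is at most $1/(2\alpha)$ times the uniform distribution. For $\alpha\le1/4$ the constraint on the filler is inactive, so $R_\alpha(P_0)=F(s)$.

**$F$ increases by a constant.** Let $d=\lceil\lambda\rceil$. For small $\alpha$, we have $d\le N$ and $2^d\le1/\alpha$. Spread mass $1/2$ evenly over $d$ early types, and mass $1/2$ evenly over the late subjects whose corresponding $d$ bits are all 1. This shows that $F(64s_0)\ge1/4$.

Conversely, let $Q$ be feasible for $F(s_0)$, with late mass $h$. Under the uniform distribution, $\sum_aQ(a)(x_a-\frac12)$ is sub-Gaussian with variance proxy at most $s_0/4$. The normalized late part of $Q$ has density at most $1/(2\alpha h)$. By (F7),
$$\Phi(Q)\le\frac{h(1-h)}2+h\sqrt{\frac{s_0}2\log\frac1{2\alpha h}}\le\frac18+\sqrt{\frac{s_0\lambda}2}=\frac3{16}.$$
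Hence $F(64s_0)-F(s_0)\ge1/16$.

**Choosing $s$.** Let
$$\gamma=\min\Big\{1,\sqrt{\frac{\log M}{256\,ks_0}}\Big\}\asymp\min\Big\{1,\frac\lambda{\sqrt k}\Big\}.$$
The sequence $s_0(1+\gamma)^j$ reaches $64s_0$ within $7/\gamma$ steps. Since $F$ is nondecreasing, some $s\in[s_0,64s_0]$ satisfies
$$F((1+\gamma)s)\ge F(s)+\gamma/112.$$

**Planting.** With the late part of $Q$ and the total early mass fixed, $\Phi$ is linear in the numbers $Q(a)$. Hence some optimizer for $F((1+\gamma)s)$ fills early types one at a time, and uses at most $D$ of them.

Permuting the early types and the bits together preserves the optimization problem. So these types can be placed inside any prescribed set $A$ of size $D$. Taking the early types as the cells in Lemma 13, we obtain, for every $A$,
$$R_\alpha(P_A)\ge F((1+\gamma)s)\ge R_\alpha(P_0)+\gamma/112.$$
The conditions of the lemma hold for small $\alpha$, since $D=O(\lambda)$, $M\asymp1/\alpha$, and $n\gamma^2p\le64k\gamma^2s_0\le\frac14\log M$. This completes the proof of Theorem 1. ∎

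### D.4 The $\chi^2$ Relaxation

For a small absolute constant $c_0$, put
$$D=\lfloor\log_2\kappa\rfloor,\qquad\gamma=512,\qquad p=c_0\min\Big\{\frac1{\kappa^2D},\frac{\log(en)}n\Big\},\qquad M=\Big\lfloor\frac1{8Dp}\Big\rfloor.$$
Use $DM$ early types of mass $p$, late subjects of total mass $1/2$ with $x$ uniform on $\{\pm1\}^{DM}$, and a filler. Let $\ell(a,x)=(1+x_a)/2$ for an early type $a$ and a late subject $x$, and let $\ell=1/2$ on all other ordered pairs. Then
$$\Phi(Q)=\frac12+\frac12\sum_aQ(a)g_a,\qquad g_a=\int_{\rm late}x_a\,dQ.$$

Under $P_0$, a feasible $Q$ satisfies $\sum_aQ(a)^2\le\kappa^2p$. If its late mass is $h$, its normalized late part has relative entropy at most $\log(\kappa^2/h^2)$ from the uniform distribution. Applying (F7) to linear functions of $x$ gives
$$\|g\|^2\le2h^2\log(\kappa^2/h^2)\le9D.$$
Hence $R^\chi_\kappa(P_0)\le\frac12+\frac32\kappa\sqrt{Dp}$.

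Under $P_A$, spread mass $16\kappa\sqrt{Dp}\le1/2$ evenly over the planted types. Spread mass $1/2$ evenly over the late subjects whose bits in $A$ are all $+1$, and put the rest on the filler. The three contributions to $\mathbb E_{P_A}(dQ/dP_A)^2$ are at most $\kappa^2/2$, $\kappa/2$ and $1$. Their sum is at most $\kappa^2$, so $R^\chi_\kappa(P_A)\ge\frac12+4\kappa\sqrt{Dp}$. The gap has order $\kappa\sqrt{Dp}\asymp\psi$.

It remains to check the conditions of Lemma 13. We have $M\ge\kappa^2/(16c_0)$, which exceeds $\max\{512,D^4\}$ when $c_0$ is small. If $n\le\kappa^4$, this also gives $M\ge\sqrt{en}$. If $n>\kappa^4$, then $D\le\log(en)$, and
$$M\ge\frac n{16c_0\log^2(en)}\ge\sqrt{en}.$$
In both cases $n\gamma^2p\le2^{19}c_0\log M\le\frac14\log M$ for small $c_0$. This completes the proof of Theorem 5. ∎

## Appendix E. Proof of Corollary 3

Let $\mathsf A$ be the adjacency matrix of $G$, let $P$ be uniform on the vertices, and put $\ell(i,j)=1-\mathsf A_{ij}$. Then $(\rho N)^2(1-R_\rho(P))$ is the minimum of $w^\top\mathsf Aw$ over $w\in[0,1]^N$ with $\sum_iw_i=\rho N$.

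The function $w^\top\mathsf Aw-\|w\|^2$ is strictly concave when mass is moved between two coordinates. Its minimum on this set is therefore attained at a vector in $\{0,1\}^N$. Since $0\le\|w\|^2\le\rho N$,
$$\Big|d_\rho(G)-\frac{\rho^2}2\big(1-R_\rho(P)\big)\Big|\le\frac\rho{2N}.\tag{8}$$

**Sufficiency.** Take $n=\lceil C\rho^3\varepsilon^{-2}\log^2(e/\rho)\rceil$. If $N\le n$, inspect the whole graph. Otherwise the right side of (8) is at most $\varepsilon/2$. By (1), $n$ independently sampled vertices estimate $R_\rho(P)$ within $\varepsilon/\rho^2$ with probability $0.9$.

**Necessity.** Take the instance of Appendix D.3 with $\alpha=\rho$, or the pairwise instance of Appendix D.1 if $\rho$ is not small. For each distribution $P$ in the instance, replace each point $z$ by $NP(z)+O(1)$ vertices. Join two distinct vertices unless their points form a discordant pair in one of the two orders.

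By (8) and Lemma 10, $d_\rho(G)$ converges to $\frac{\rho^2}2(1-2R_\rho(P))$ as $N\to\infty$, where the risk now refers to the discordance loss. The law of the sampled subgraph converges to that of a fixed function of $n$ independent draws from $P$. Le Cam's argument then shows that, for large $N$, every estimator errs by at least
$$c\rho^2\min\Big\{1,\frac{\log(e/\rho)}{\sqrt{\rho n}}\Big\}$$
with probability at least $1/5$ on one of these graphs. When $\varepsilon/\rho^2$ is below a small constant, accuracy $\varepsilon$ therefore requires $n\ge c\rho^3\varepsilon^{-2}\log^2(e/\rho)$. ∎
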